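# Noisy Softmax Networks at Long Context: One Square-Root Law for Retrieval and Abstention

Claude

*Autonomous unpublished manuscript*

## Abstract

With bounded scores, a long context dilutes a softmax head's weight on a matching key and on its null. A network, however, can amplify small weights, subtract heads, rewrite its cache and reason for many tokens. We determine what this gains under four restrictions. The question follows the context, query and key norms have product at most $\tau$, cache entries and queries have finite descriptions, and each attention weight carries fresh independent relative noise of size $\sigma$ with a smooth, unskewed law. Nothing else is assumed about the layers, and in particular no Lipschitz bound.

After $N$ tokens, such a network can be simulated for $S$ further attention reads from $e^{\tau}\sqrt{NS}/\sigma$ bits, up to a factor polynomial in the number of heads, the value dimension, the description length and the inverse simulation error. Given many more facts than this, it answers wrongly as often as rightly and abstains as often on present facts as on absent ones. For networks of size $N^{o(1)}$, one head attains the exponent when $\tau$ is proportional to $\log N$ and the head dimension grows faster than $\log N$. In that regime, with $S$ and $1/\sigma$ also $N^{o(1)}$, the budget needed for $N$ facts is $\tfrac12\log N$ to leading order. We also find this last threshold at every head dimension. The proof rests on a nuclear-norm inequality for rescaled exponential kernels.

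The law does not extend to every rule that sums over the keys. Under the same noise, two layers of sigmoid attention with $N^{o(1)}$ heads retrieve and abstain on $N/3$ facts at any budget that tends to infinity.

## 1 Introduction

A head that searches a long context has two duties. It should return the matching fact when there is one, and return nothing otherwise. Bruce (2026) shows that the two duties draw on one logit budget. When a present and an absent query share a null, no setting of that null keeps both the match's weight and its own weight large unless the budget grows like $\log N$.

That result bounds the weights of one head, and its author separates it carefully from a bound on behaviour. A gate that detects the match lies outside it. So does a decoder that reads a diluted weight, and his trained decoders do survive well past the weight bound. A full transformer has further resources: its later layers choose keys and values after seeing the context, its normalizations amplify without bound, and it can query the cache again at every generated token. Does the $\log N$ budget bind such a network, and with what constant?

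Some restriction on the arithmetic is needed, because exact heads can cancel the background at any positive budget (Proposition 6). A Lipschitz bound would prevent this, but only by excluding the amplification in question. We instead perturb every attention weight by independent *relative* noise. This noise has no preferred scale, and tokens with zero value contribute none of it, so the network remains free to amplify and to filter.

The answer is a square-root law. Up to the size factors stated in Theorem 4, the number $n$ of facts that a network can use is bounded by

$$n\;\lesssim\; \frac{e^{\tau}\sqrt{NS}}{\sigma}. \tag{1}$$

Here $N$ is the context length, $\tau$ bounds the product of query and key norms, $S$ counts the attention reads made after the context, and $\sigma$ is the noise level. The scale is easy to guess. A fact repeated $N/n$ times has signal $e^\tau N/n$, and $S$ reads leave background noise $\sigma\sqrt{N/S}$. The work lies in showing that no way of writing or reading the cache does better. This step uses the exponential, and for sigmoid attention it is false.

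**Contributions.** Every result is proved. Each is labelled with its scope.

- **The constraint** (Section 4). *Exact; no noise assumption.* Under any rescaling of rows and columns, an exponential kernel matrix with budget $\tau$ has nuclear norm at most $e^\tau$ times its Frobenius norm. We extend this to vector values and find its dependence on the head dimension up to a factor linear in $\tau$.
- **The square-root law** (Sections 5.1 and 5.2). *Any depth and any layer maps; noisy weights, finite descriptions, question after the context.* Every cache has a digest of the size in (1) from which the rest of the computation can be simulated. With more facts than that, retrieval and abstention fail together.
- **Sharpness** (Section 5.3). *In the exponent, for networks of size $N^{o(1)}$.* When $\tau$ is proportional to $\log N$ and the head dimension grows faster than $\log N$, one head attains (1), including its dependence on reads and noise. At any head dimension, when $S$, $1/\sigma$ and $\tau$ are $N^{o(1)}$, the longest context of distinct facts that a network can use is Bruce's isotropic weight limit evaluated at twice the budget.
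- **An escape** (Section 6). *An explicit two-layer network under the same noise.* Sigmoid attention keeps both abilities on $N/3$ facts with $N^{57/\tau}\,\mathrm{polylog}\,N$ heads. Bruce's weight bounds treat sigmoid and softmax alike, but as networks they differ.

**What is not new.** Compressing a cache by discrepancy is established, and so is turning a short summary into a lower bound on recall. The one-head construction of Proposition 5 is essentially the one that Liberty et al. (2026) use for their coreset lower bound. The new parts are the matrix inequality, the simulation of an unrestricted network with its noise, the resulting thresholds, and the separation from sigmoid attention.

## 2 Related work

**Dilution.** Bounded scores disperse attention (Veličković et al., 2025), and scaling them with $\log N$ counters this (Chiang & Cholak, 2022; Nakanishi, 2025). S. Chen et al. (2026) locate a critical logarithmic scaling, and Bruce (2026) adds the null. For several layers, the influence of one token is usually controlled through regularity of the layer maps (Hahn, 2020), and recent asymptotic work also assumes Lipschitz maps (Blumer et al., 2026). Chiang & Cholak (2022) show how normalization can undo such bounds.

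**Compressing a cache.** Bounded scores allow low-rank approximation (Alman & Song, 2023) and small coresets (Phillips & Tai, 2020; Kochetkova et al., 2025; J. Y. Chen et al., 2026; Cohen, 2026). The closest result is that of Liberty et al. (2026). For centred keys and values of norm at most one, they obtain coresets of size $O(\sqrt d\,e^{\tau+o(\tau)}/\varepsilon)$ with additive error $\varepsilon$. Setting $\varepsilon=\sigma/\sqrt N$ suggests our exponent, but does not prove it. A network can place its information in values of very small norm, where an additive guarantee is empty, and it can read information from the covariance of the noise. Our digest controls both effects, and its size decreases with the head dimension at the correct rate.

**Tools.** We use the positive random features of Choromanski et al. (2021), the variational formula for fidelity (Alberti, 1983), a standard duality for factorization norms (see Matoušek et al., 2020), and the Gram–Schmidt walk (Bansal et al., 2019). Recall bounds from small states, and the importance of prompt order, are familiar for recurrent models (Arora et al., 2024a,b). Our constructions subtract heads, as Ye et al. (2025) do, and spread each fact over many cells, as holographic memories do (Plate, 1995). Independent relative errors are the basis of probabilistic rounding analysis (Higham & Mary, 2019).

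## 3 The model: an arbitrary writer, an arbitrary reader and noisy reads

**Noise.** Fix $\kappa\ge24$. Throughout, $C$ denotes constants that depend only on $\kappa$. A variable $\xi$ is *regular* if it has mean $0$, variance $1$, fourth moment at most $\kappa$, and a $C^4$ density $p$ with

$$\int (p^{(r)})^2/p\le\kappa\qquad(r=1,\dots,4),$$

where $0/0=0$. It is *unskewed* if $\mathbb E\xi^3=0$. The standard Gaussian has both properties. For suitable $\kappa$, so does the bounded law with density proportional to $(1-x^2)_+^9$, rescaled to variance one.

Gaussian jitter on the scores multiplies each weight, up to a common constant, by a log-normal factor $1+\sigma\xi$. This $\xi$ is skewed. It is regular uniformly in $\sigma\le1$, because $p^{(r)}/p$ is a polynomial with bounded coefficients in the underlying Gaussian and the reciprocal of the factor.

**Definition** (Noisy softmax network)**.** Fix a set of *entries* $(k,v)\in\mathbb R^d\times\mathbb R^D$ with $\|k\|\le1$, and a set of *queries* $q\in\mathbb R^d$ with $\|q\|\le\tau$. Each set has at most $2^B$ elements, where $B\ge\log_2(2ND)$.

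1. The *writer* is any randomized map from the $N$-token context to $P$ caches, each a list of $N$ entries.
2. The *reader* is any randomized procedure that sees the question and makes at most $S\ge1$ adaptive reads. A read names a cache $(k_j,v_j)_{j\le N}$ and a query $q$, and returns

$$\sum_{j=1}^N e^{\langle q,k_j\rangle}(1+\sigma\xi_j)\,v_j. \tag{2}$$

Here $0<\sigma\le1$, and the $\xi_j$ are independent copies of a regular variable, drawn afresh for each read.

**What the definition covers.** In a causal transformer, tokens after the context see it only through the caches. Thus $P$ is the number of heads over all layers, and $S$ is $P$ times the number of question and generated tokens. A constant value coordinate makes (2) return the softmax denominator as well.

Normalization, sink logits, gates, MLPs and attention to later tokens are all computations of the reader. They may depend on the length and on every earlier read. Rotary positions preserve norms. An additive bias of the form $r_i+c_j$, such as a linear recency bias, is absorbed by the reader and the values and does not count toward $\tau$.

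Conversely, a head with any null weight $z>0$ gives access to (2). If its output is $o$ and its weight on the context is $m$, the sum equals $zo/(1-m)$.

**The task.** There are $2n$ names $(i,x)$, with $i\le n$ and $x\in\{0,1\}$. Let $X_i,Y_i$ be independent fair bits. Fact $i$ gives the name $(i,X_i)$ the value $Y_i$. The context lists the $n$ facts cyclically until it has $N\ge n$ tokens. For uniform $I$, the *present* question is $(I,X_I)$ and the *absent* question is $(I,1-X_I)$. The network answers $0$ or $1$, or abstains.

Let $r_+$ and $r_-$ be the probabilities of a right and a wrong answer to the present question. Let $a_0$ and $a_1$ be the probabilities of abstaining on the absent and the present question. A sequence of networks *succeeds* if $r_+\to1$ and $a_0\to1$. It *fails* if $r_+-r_-\to0$ and $a_0-a_1\to0$.

## 4 The constraint: the logit budget bounds a nuclear norm

Let $\Theta$ be uniform on the unit sphere of $\mathbb R^d$, put $\mu_d(s)=\mathbb Ee^{s\Theta_1}$, and define

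$$\rho_d(\tau)=\frac{e^{2\tau}}{\mu_d(2\tau)},\qquad R=\min\Big\{e^{2\tau},\;8\big(1+\tfrac{2\tau}{d}\big)\rho_d(\tau)\Big\}.$$

Both are at least one. We write $\|M\|_*$ for the sum of the singular values of $M$ and $\|M\|_F$ for its Frobenius norm.

**Theorem 1** (Nuclear-norm bound)**.** *Let $q_i,k_j\in\mathbb R^d$ satisfy $\|q_i\|\le\tau$ and $\|k_j\|\le1$, and let $u_i,v_j\in\mathbb R^D$ be arbitrary. The matrix $M_{ij}=\langle u_i,v_j\rangle e^{\langle q_i,k_j\rangle}$ satisfies*

$$\|M\|_*^2\le DR\,\|M\|_F^2 .$$

The ratio $\|M\|_*^2/\|M\|_F^2$ is an effective rank. Since $u_i$ and $v_j$ are free, the bound survives every choice of null, gate and value scale.

*Proof of the bound with $e^{2\tau}$.* The case $\tau=0$ is the rank bound. Otherwise rescale so that all queries and keys have norm at most $\sqrt\tau$. For $z\in\mathbb R^d$, let $U(z)$ have rows $e^{\langle z,q_i\rangle-\|q_i\|^2/2}u_i$ and let $V(z)$ have rows $e^{\langle z,k_j\rangle-\|k_j\|^2/2}v_j$. Put $L(z)=U(z)V(z)^\top$ and $h(z)=\|L(z)\|_*$.

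For a standard Gaussian $Z$, direct integration gives $\mathbb EL(Z)_{ij}=M_{ij}$ and $\mathbb EL(Z/\sqrt2)_{ij}^2=M_{ij}^2$. Since $L(z)$ has rank at most $D$,

$$\|M\|_*\le\mathbb Eh(Z),\qquad \mathbb Eh(Z/\sqrt2)^2\le D\|M\|_F^2. \tag{3}$$

To compare the two variances, write $G=U^\top U$ and $G'=V^\top V$. Then

$$h(z)=\inf_{X\succ0}h_X(z),\qquad h_X(z)=\tfrac12\operatorname{tr}(GX)+\tfrac12\operatorname{tr}(G'X^{-1}). \tag{4}$$

Indeed, $h\le h_X$ follows from $L=(UX^{1/2})(VX^{-1/2})^\top$. When $G,G'\succ0$, the solution of $XGX=G'$ gives equality. The singular case follows by adding $\epsilon I$ to both matrices and letting $\epsilon\to0$.

Each $h_X$ is a nonnegative combination of functions $e^{\langle z,p\rangle}$ with $\|p\|\le2\sqrt\tau$. Hence

$$\mathbb Eh(z+Z/\sqrt2)\le\mathbb Eh_X(z+Z/\sqrt2)\le e^{\tau}h_X(z).$$

Take the infimum over $X$, and then average over an independent $z\sim\mathcal N(0,I/2)$. This gives $\mathbb Eh(Z)\le e^\tau\,\mathbb Eh(Z/\sqrt2)$. Now (3) and Cauchy–Schwarz complete the proof. □

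Appendix A.1 proves the bound that depends on $d$. It is tight up to the factor $8(1+2\tau/d)$. To see this, take $D=1$, $u_i=v_i=1$, and $q_i=\tau k_i$ with $N$ independent uniform unit keys. Then $M$ is positive semidefinite with trace $Ne^\tau$, and $\|M\|_F^2/N^2\to\mu_d(2\tau)$.

We use the theorem through its dual form, also proved in Appendix A.1.

**Lemma 2** (Factorization)**.** *If the matrix in Theorem 1 has rows of norm one, there are vectors with*

$$M_{ij}=\langle\alpha_i,\beta_j\rangle,\qquad\|\alpha_i\|\le1,\qquad\sum_j\|\beta_j\|^2\le2DR.$$

## 5 The square-root law

### 5.1 Every cache has a short digest

Put

$$K_1=C\,P D^3B^{3/2}\,\frac{\sqrt{RNS}}{\sigma},$$

with $C$ sufficiently large.

**Theorem 3** (Digest)**.** *Let the noise be regular and unskewed, and let $0<\varepsilon<1$. The caches of a noisy softmax network can be mapped to a string of at most $K_1/\varepsilon$ bits, from which reads can be simulated. For every set of caches, every reader and every question, replacing the true reads by simulated ones changes the law of the whole run by at most $\varepsilon$ in total variation. For skewed regular noise, the same holds with $K_1DS/\varepsilon^2$ bits.*

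The proof is in Appendix A.2. For each query, we choose coordinates in which the noise of the read has identity covariance. The tokens' contributions then form unit rows of a matrix of the kind in Theorem 1. Lemma 2 assigns each token one importance $\|\beta_j\|$ that is valid for all queries, and these importances sum to at most $\sqrt{2DRN}$. We keep the important tokens and thin the others by discrepancy, matching both the mean and the covariance of every read.

The digest does not depend on the question. The theorem therefore applies to every task whose question follows its context.

### 5.2 Retrieval and abstention fail together

**Theorem 4** (Two-sided failure)**.** *For every noisy softmax network with regular unskewed noise,*

$$|r_+-r_-|\le4\Big(\frac{K_1}{n}\Big)^{1/3},\qquad |a_0-a_1|\le4\Big(\frac{K_1}{n}\Big)^{1/3}.$$

*For skewed regular noise, both bounds hold with $4(K_1DS/n)^{1/4}$.*

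*Proof.* Let $\Pi$ be a digest of $K$ bits. Since the facts are independent, their mutual informations with it satisfy $\sum_iI(X_i,Y_i;\Pi)\le K\log2$.

Run the reader on simulated reads from a digest $\pi$. Let $\psi_i(x,y,\pi)$ be its probability of abstaining on $(i,1-x)$ minus its probability of abstaining on $(i,x)$. This function lies in $[-1,1]$ and averages to zero over uniform $(x,y)$. Pinsker's inequality gives

$$|\mathbb E\psi_i(X_i,Y_i,\Pi)|\le\sqrt{2I(X_i,Y_i;\Pi)}.$$

Averaging over $i$ bounds the simulated value of $|a_0-a_1|$ by $2\sqrt{K/n}$. For $|r_+-r_-|$, apply the same argument to the probability of answering $y$ on $(i,x)$ minus that of answering $1-y$.

Returning to true reads costs at most $2\varepsilon$. Take $\varepsilon=(K_1/n)^{1/3}$, or $\varepsilon=(K_1DS/n)^{1/4}$ in the skewed case. If this number is at least one, the claim is trivial. □

Since $r_+\le1-a_1$, the theorem gives $r_++a_0\le1+4(K_1/n)^{1/3}$ for unskewed noise. Once $n\gg K_1$, no gate can tell a present question from an absent one, however it is computed. The proof uses nothing about how the facts are arranged in the context.

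### 5.3 One head attains the bound

Both constructions use one cache, whose keys and values are embeddings of the individual tokens. They have $B=O(\log N)$ in the regimes below and $D=2$, or $D=3$ with the constant coordinate. Write $e_0,e_1$ for the basis vectors of $\mathbb R^2$.

**Proposition 5** (Signed values)**.** *For $n=N$ and any $d$, $\tau$ and $S$, one head achieves*

$$(1-r_+)+(1-a_0)\le\frac{8\sigma^2}{S}+\frac{16N}{\rho_d(\tau)}.$$

*Proof.* Give each name $\alpha$ an independent uniform unit vector $\theta_\alpha$ and an independent fair sign $s_\alpha$. The fact $(\alpha,y)$ has key $\theta_\alpha$ and value $s_\alpha e_y$. On question $\alpha$, average $S$ reads at $q=\tau\theta_\alpha$ and multiply by $s_\alpha$. Decode to the nearest of $e^\tau e_0$, $e^\tau e_1$ and $0$, where $0$ means abstention.

The signs make the background terms orthogonal in $L^2$. The mean squared distance from the correct target is therefore at most $e^{2\tau}\sigma^2/S+2N\mu_d(2\tau)$. An error requires distance at least $e^\tau/2$. Apply Markov's inequality to both questions, and fix an embedding that does no worse than average. □

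Repeating a read reduces the noise, but it does not reduce interference from the other facts. Differences between temperatures remove that interference.

**Proposition 6** (Cancelling the background)**.** *Suppose the names have unit vectors whose pairwise inner products are at most $\gamma\le1/8$ in absolute value. Let $\tau>0$, let $m\ge1$ satisfy $N(4\gamma)^m\le1/4$, and put $\eta=\min\{1,\tau/m\}$ and $L=\lfloor N/n\rfloor$. With $(m+1)J$ reads, one head errs on any context and question with probability at most*

$$\frac{16\sigma^2(4/\eta)^{2m}}{J}\Big(\frac1L+\frac{Ne^{-2\tau(1-\gamma)}}{L^2}\Big).$$

The proof is in Appendix A.3. It also applies at $\sigma=0$, where it gives no errors at any positive budget. Exact arithmetic therefore obeys no such law.

**Corollary 7** (Sharp thresholds)**.** *Let $N\to\infty$ with $P,D,B\le N^{o(1)}$, and fix $\delta>0$.*

*(a) Let $n=N$, let $S,1/\sigma,\tau\le N^{o(1)}$, and let the noise be regular. At any head dimension, every noisy softmax network fails if $\rho_d(\tau)\le N^{1-\delta}$. One head with $\lceil\log N\rceil$ reads succeeds if $\rho_d(\tau)\ge N^{1+\delta}$.*

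*(b) Let the noise be regular and unskewed. Let $n=N^{\nu+o(1)}$, $\tau=(t+o(1))\log N$ and $\sigma=N^{-u+o(1)}$, where $0<\nu\le1$ and $t,u\ge0$, and fix $s\ge0$. Every network with at most $N^{s+o(1)}$ reads fails if*

$$\nu>\tfrac12+t+\tfrac s2+u.$$

*If the reverse strict inequality holds, $t>0$ and $d/\log N\to\infty$, then one head with $N^{s+o(1)}$ reads succeeds.*

*Proof.* The failures follow from Theorem 4, using $R\le8(1+2\tau/d)\rho_d(\tau)$ in (a) and $R\le e^{2\tau}$ in (b). Success in (a) is Proposition 5. Success in (b) follows from Proposition 6 with the parameters in Appendix A.3. □

**Behaviour doubles the budget.** With isotropic keys, Bruce's mean-field limit for keeping both weights above one half is $e^\tau/(2\mu_d(\tau))$ keys (Bruce, 2026, Figure 11). Up to the factor two, $\rho_d(\tau)$ is this expression at $2\tau$. If $\tau=O(\log N)$ and $d/\log N\to\infty$, then $\mu_d(2\tau)\le e^{2\tau^2/d}=N^{o(1)}$. The isotropic weight limit then needs $\tau\approx\log N$, whereas behaviour needs $\tau\approx\frac12\log N$.

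Bruce also measures accuracy onsets that grow as $e^{2.14g_0}$ in a trained logit gap $g_0$. That is close to the exponent two found here. We do not claim to derive it, since his models have no injected noise and $g_0$ is not a norm bound.

## 6 A law of the exponential: sigmoid attention escapes

Sigmoid attention (Ramapuram et al., 2025) replaces the exponential in (2) by $f(s)=1/(1+e^{-s})$. A single sigmoid head obeys the same kind of weight bound as a softmax head (Bruce, 2026, Proposition 6). Two layers of such heads do not obey the square-root law.

**Theorem 8** (Sigmoid networks)**.** *Let $n=2^{\ell-1}$ with $\ell\ge4$, let $N=3n$, and let $\tau>0$. Suppose every attention weight in both layers carries fresh relative noise of size $\sigma\le1$. There is a causal two-layer sigmoid-attention network with budget $\tau$, $d=\ell+1$, $D=2$, $B=O(\log N)$ and at most*

$$C\,N^{57/\tau}\log^5N$$

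*heads per layer, which errs on any context and question with probability at most $C/\log N$. It generates no intermediate tokens.*

Let $\tau\to\infty$, however slowly. Then $N^{o(1)}$ sigmoid heads succeed. At fixed $\sigma$, Theorem 4 shows that every softmax network with $P,D,B,S\le N^{o(1)}$ fails on the same task if $\tau\le(\frac12-\delta)\log N$.

The network stores the Walsh–Hadamard transform of the facts, so that every cell of its second cache contributes to every answer. No key needs to stand out from the others. The transform requires the parity of an inner product, which shifted sigmoids can express with moderate coefficients (Appendix A.4).

**The order of the question also matters.** If a copy of the question precedes the context, two softmax layers succeed at $\tau=0$. In the first layer, only that copy has a nonzero value, consisting of its name's bits and a constant. Every later token reads a random multiple of this vector and recovers the name by division. In the second layer, only matching facts have nonzero values. The final read is almost surely a nonzero multiple of $e_Y$ if the name is present, and exactly zero otherwise.

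## 7 Consequences and limits

**What can replace a growing budget.** In the regime of Corollary 7(b), adding one to $\tau$, multiplying the reads by $e^2$ and dividing the noise by $e$ have the same effect at the level of exponents. With unskewed noise, $\tau=o(\log N)$ and $\sigma=N^{-o(1)}$, a network of size $N^{o(1)}$ needs $N^{1-o(1)}$ reads to use $N$ facts. Depth and the choice of null do not change these exponents.

**What a null is for.** Neither softmax construction asks the null to win the softmax. The null reveals the scale of the sum, and abstention is decided from the values.

**Limits.** The noise must be fresh and independent. Deterministic rounding, which a writer could anticipate, is not covered. Neither are query-dependent masks such as top-$k$ selection. A recurrent state or sliding window can be included by appending its bits to the digest.

We do not prove sharpness when $d=O(\log N)$ and $S$ or $1/\sigma$ is polynomial in $N$. The constructions establish existence, not learnability, and the softmax ones use an embedding table over the names. Finally, these are scaling results with large polynomial factors. Cohen (2026) reports median norm budgets of about 41 and 54 in two deployed models, and at those values the bounds do not restrict present context lengths.

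## A Proofs

### A.1 The constraint (Section 4)

*Proof of the remaining bound in Theorem 1.* Keep the notation of (3) and (4), and assume $M\ne0$ and $\tau>0$. Put $a=2\sqrt\tau$. Let $\bar h(r)$ be the average of $h$ on the sphere of radius $r$, and define $w(r)=\bar h(r)/\mu_d(ar)$.

**Step 1: $w$ is nonincreasing.** Start a Brownian motion $W$ uniformly on the sphere of radius $s<r$, and stop it at the first time $T$ it reaches radius $r$. Each $e^{-a^2t/2}h_X(W_t)$ is a nonnegative supermartingale. Optional stopping and (4) give

$$\mathbb E\big[e^{-a^2T/2}h(W_T)\mid W_0\big]\le h(W_0).$$

By rotation invariance, $W_T$ is uniform on its sphere and independent of $T$. Hence $\bar h(r)\,\mathbb Ee^{-a^2T/2}\le\bar h(s)$. For a single exponential $e^{\langle z,p\rangle}$ with $\|p\|=a$, the stopped process is a bounded martingale, so $\mu_d(ar)\,\mathbb Ee^{-a^2T/2}=\mu_d(as)$. Dividing gives $w(r)\le w(s)$.

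**Step 2: a radial problem.** Let $\varphi$ be the standard Gaussian density. The density of $Z+a\Theta$ is

$$g(z)=e^{-2\tau}\mu_d(a\|z\|)\varphi(z),$$

and that of $Z/\sqrt2$ is $(4\pi)^{d/2}\varphi^2$. Applying Jensen's inequality on spheres to (3) gives

$$\frac{\|M\|_*^2}{D\|M\|_F^2}\le(4\pi)^{-d/2}\,\frac{(\int wg)^2}{\int w^2g^2}. \tag{5}$$

For independent uniform $\Theta,\Theta'$ we have $\int g^2=(4\pi)^{-d/2}\,\mathbb Ee^{-\tau\|\Theta-\Theta'\|^2}$. Therefore

$$\mathcal V:=\Big(\int g^2\Big)^{-1}=(4\pi)^{d/2}\rho_d(\tau).$$

**Step 3: a pointwise bound on $g$.** Let $\|z\|=r$ and $0<t\le1$. Since $\mu_d(ar)\le e^{a(1-t)r}\mu_d(atr)$,

$$\frac{g(tz)}{g(z)}\ge e^{(1-t)(r^2/2-ar)}\ge e^{-2\tau(1-t)}\ge t^{2\tau}.$$

Integrate over the ball $\mathcal B_r$ and use $\int g=1$. This gives $g(z)\operatorname{vol}(\mathcal B_r)\le\chi:=1+2\tau/d$.

**Step 4: splitting the integral.** Choose $r_1$ with $\operatorname{vol}(\mathcal B_{r_1})=2\chi\mathcal V$. Outside this ball $g\le1/(2\mathcal V)$, so the outside contributes at most half of $\int g^2$. By Step 1,

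$$\mathcal I:=\int w^2g^2\ge\frac{w(r_1)^2}{2\mathcal V}.$$

Inside the ball, Cauchy–Schwarz bounds $\int wg$ by $\sqrt{2\chi\mathcal V\mathcal I}$. Outside, it is at most $w(r_1)\le\sqrt{2\mathcal V\mathcal I}$. Thus $(\int wg)^2\le8\chi\mathcal V\mathcal I$, and (5) finishes the proof. □

*Proof of Lemma 2.* Let $m_i\in\mathbb R^N$ be the rows of $M$. For a probability vector $\pi$ and $\epsilon>0$, put

$$H_\pi=\Big(\sum_i\pi_im_im_i^\top+\epsilon I\Big)^{1/2}.$$

The matrix $\operatorname{diag}(\sqrt\pi)M$ has the form in Theorem 1 and has Frobenius norm one. Hence $\operatorname{tr}H_\pi\le\sqrt{DR}+N\sqrt\epsilon$, which is at most $\sqrt{2DR}$ for small $\epsilon$.

Choose $\pi$ to maximize $\operatorname{tr}H_\pi$, and write $H=H_\pi$. The partial derivative in $\pi_i$ is $\frac12m_i^\top H^{-1}m_i$, so optimality gives

$$m_i^\top H^{-1}m_i\le\sum_{i'}\pi_{i'}m_{i'}^\top H^{-1}m_{i'}\le\operatorname{tr}H\qquad\text{for every }i.$$

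Take $\alpha_i=H^{-1/2}m_i/\sqrt{\operatorname{tr}H}$, and let $\beta_j$ be column $j$ of $\sqrt{\operatorname{tr}H}\,H^{1/2}$. Then $\sum_j\|\beta_j\|^2=(\operatorname{tr}H)^2\le2DR$. □

### A.2 The digest (Section 5.1)

We use the main theorem of Bansal et al. (2019). Given vectors $w_j$ of norm at most one and $x^0\in[-1,1]^m$, there is a random $x\in\{-1,1\}^m$ such that

$$\mathbb E\exp\Big\langle\lambda,\sum_j(x_j-x_j^0)w_j\Big\rangle\le e^{20\|\lambda\|^2}\qquad\text{for all }\lambda. \tag{6}$$

Call $\phi$ a *test function* if it is smooth, has bounded derivatives and satisfies $|\phi|\le1$. Test functions determine total variation.

**Lemma 9** (Smoothing)**.** *Let $U=\sum_j\zeta_jb_j$ be a finite sum with independent regular $\zeta_j$, whose laws may differ. Suppose $\sum_jb_jb_j^\top\succeq I/2$. For a test function $\phi$, the function $F(x)=\mathbb E\phi(x+U)$ satisfies $|\partial_e^rF(x)|\le C\|e\|^r$ for all $x$ and $e$ and all $r\le4$.*

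*Proof.* By homogeneity, take $\|e\|^2=1/2$. Then $e=\sum_jy_jb_j$ for some $y$ with $\|y\|\le1$. Let $p=\prod_jp_j$ be the joint density of the $\zeta_j$. Translating $x$ along $e$ amounts to translating $p$ along $y$. Hence $|\partial_e^rF|$ is at most the $L^1$ norm of

$$\frac{(y\cdot\nabla)^rp}{p}(\zeta)=\sum_{|\iota|=r}\frac{r!}{\iota!}\prod_{j:\,\iota_j>0}y_j^{\iota_j}\,\frac{p_j^{(\iota_j)}}{p_j}(\zeta_j).$$

Each density ratio has mean zero and second moment at most $\kappa$. Terms whose multi-indices have different supports are therefore orthogonal. The terms with support $\mathcal J$ together have $L^2$ norm at most $C\prod_{j\in\mathcal J}|y_j|$. The squared $L^2$ norm of the sum is thus at most $C\prod_j(1+y_j^2)\le C$. □

*Proof of Theorem 3.* If $RS>N$, store the caches in full. This takes $PNB\le K_1$ bits. Assume from now on that $RS\le N$, and treat each cache separately.

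**Step 1: whitening.** Work in the span of the cache's values. It has dimension at most $D$, and we may assume it is nonzero. For a query $q$, put

$$\Sigma_q=\sum_je^{2\langle q,k_j\rangle}v_jv_j^\top,\qquad a_j(q)=\Sigma_q^{-1/2}e^{\langle q,k_j\rangle}v_j.$$

Then $\sum_ja_j(q)a_j(q)^\top=I$. Form the matrix whose rows are indexed by pairs $(q,c)$ and whose $j$th entry in that row is coordinate $c$ of $a_j(q)$. It has the form in Theorem 1 and has unit rows. Lemma 2 gives

$$a_j(q)_c=\langle\alpha_{q,c},\beta_j\rangle,\qquad\|\alpha_{q,c}\|\le1,\qquad\sum_j\|\beta_j\|^2\le2DR.$$

**Step 2: thinning.** Let $A_1,A_2>0$ be parameters, fixed in Step 6, and put

$$t_j=\max\{\|\beta_j\|/A_1,\;\|\beta_j\|^2/A_2\}.$$

Call token $j$ *heavy* if $t_j>1$, and give it weight $c_j=1$. A *light* token has $\|a_j(q)\|^2\le DA_2$ for every $q$. For a light token let $m_j=\min\{N,\lfloor1/t_j\rfloor\}$, with $1/0=\infty$. Then $m_jt_j\le1$ and $1/m_j\le2t_j+1/N$.

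The vectors

$$w_j=\big(m_j\beta_j/A_1,\;m_j\,\beta_j\otimes\beta_j/A_2,\;1\big)$$

have norm at most $\sqrt3$. Apply (6) to $w_j/\sqrt3$ with $x_j^0=2/m_j-1$, and put $X_j=(1+x_j)/2\in\{0,1\}$. Every linear functional of norm at most one, applied to $\sum_j(X_j-1/m_j)w_j$, exceeds $\Lambda$ in absolute value with probability at most $2e^{-\Lambda^2/60}$.

We need the functionals $\alpha_{q,c}$ on the first block, $\alpha_{q,c}\otimes\alpha_{q,c'}$ on the second, and the last coordinate. There are at most $3D^22^B$ of them. Take $\Lambda^2=60\log(12D^22^B)\le CB$. By a union bound, some outcome keeps all of them within $\Lambda$. Fix that outcome, and give light tokens weight $c_j=m_jX_j$.

For every query, the errors

$$\delta=\sum_j(c_j-1)a_j,\qquad\Delta=\sum_j(c_j-1)a_ja_j^\top$$

then satisfy

$$\|\delta\|\le\sqrt D\,\Lambda A_1,\qquad\|\Delta\|_{\rm op}\le D\Lambda A_2,\qquad\|\Delta\|_*\le D^2\Lambda A_2. \tag{7}$$

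The number of tokens with $c_j>0$ is at most

$$2\sum_jt_j+1+\Lambda\le\frac{2\sqrt{2DRN}}{A_1}+\frac{4DR}{A_2}+1+\Lambda. \tag{8}$$

The digest records each of these tokens' entry, weight and heavy or light status, using $O(B)$ bits per token.

**Step 3: the simulated read.** With fresh copies $\xi_j$ of the noise and fresh standard Gaussians $g_j$, return

$$\sum_{j\text{ heavy}}e^{\langle q,k_j\rangle}(1+\sigma\xi_j)v_j+\sum_{j\text{ light}}e^{\langle q,k_j\rangle}\big(c_j+\sigma\sqrt{c_j}\,g_j\big)v_j.$$

This uses only the digest. For the comparison, multiply each read by $\Sigma_q^{-1/2}/\sigma$, which preserves total variation. The true read becomes $\sum_ja_j/\sigma+U$, with $U=\sum_j\xi_ja_j$. The simulated read becomes $\sum_jc_ja_j/\sigma+U'$, with

$$U'=\sum_{j\text{ heavy}}\xi_ja_j+\sum_{j\text{ light}}\sqrt{c_j}\,g_ja_j.$$

We pass between them through the intermediate read $\sum_jc_ja_j/\sigma+U$.

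**Step 4: changing the mean.** Shifting $U$ by $\delta/\sigma$ amounts to shifting each $\xi_j$ by $y_j=\langle\delta,a_j\rangle/\sigma$, and $\sum_jy_j^2=\|\delta\|^2/\sigma^2$. For one coordinate,

$$1-\int\sqrt{p(x)p(x-y)}\,dx\le\frac{y^2}{2}\int\big((\sqrt p)'\big)^2\le\frac{\kappa y^2}{8}.$$

The Hellinger affinity multiplies over independent coordinates and cannot decrease under a map. By (7), each true read therefore has affinity at least $1-\kappa D\Lambda^2A_1^2/(8\sigma^2)$ with its intermediate read.

Conditioning successively on the earlier reads shows that the affinity of two whole runs is at least $1-S\kappa D\Lambda^2A_1^2/(8\sigma^2)$. Total variation is at most $\sqrt{2(1-\text{affinity})}$. The true and intermediate runs thus differ by at most

$$\frac{\sqrt{\kappa DS}\,\Lambda A_1}{2\sigma}. \tag{9}$$

**Step 5: changing the noise.** Assume $D\Lambda A_2\le1/2$, and fix a test function $\phi$. Following Lindeberg, replace the light $\xi_j$ by standard Gaussians one at a time. When token $j$ is replaced, the other terms have covariance $I-a_ja_j^\top\succeq I/2$, so Lemma 9 applies to them.

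For unskewed noise the first three moments agree. Taylor's theorem then bounds the change in $\mathbb E\phi$ by $C\|a_j\|^4$. The total change is at most

$$C\,DA_2\sum_j\|a_j\|^2\le CD^2A_2.$$

Next, move the covariance of the Gaussian part linearly from $\sum_{\rm light}a_ja_j^\top$ to $\sum_{\rm light}c_ja_ja_j^\top$. At time $t\in[0,1]$, the whole noise $U_t$ has covariance $I+t\Delta\succeq I/2$. With $F_t(x)=\mathbb E\phi(x+U_t)$, Gaussian interpolation gives

$$\frac{d}{dt}\,\mathbb E\phi(U_t)=\tfrac12\operatorname{tr}\big(\Delta\,\nabla^2F_t(0)\big).$$

Diagonalizing $\Delta$ and applying Lemma 9 bounds this by $C\|\Delta\|_*$. By (7), $U$ and $U'$ differ by at most $CD^2\Lambda A_2$ in total variation. Coupling the reads one by one, the intermediate and simulated runs differ by at most

$$CSD^2\Lambda A_2. \tag{10}$$

**Step 6: the parameters.** Take

$$A_1=\frac{\varepsilon\sigma}{\Lambda\sqrt{\kappa DS}},\qquad A_2=\frac{\varepsilon}{C'SD^2\Lambda},$$

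with $C'$ large. Then $D\Lambda A_2\le1/2$, and (9) and (10) are each at most $\varepsilon/2$. These estimates hold for every cache and query, so they cover a reader that moves between caches.

Since $RS\le\sqrt{RNS}$, the count (8) is at most $C\Lambda D^3\sqrt{RNS}/(\varepsilon\sigma)$. Multiplying by $O(B)$ bits and $P$ caches gives $K_1/\varepsilon$.

For skewed noise, only two moments agree in the replacement step. Its cost per read becomes $C\sum_{\rm light}\|a_j\|^3\le CD\sqrt{DA_2}$. Take $A_2=\varepsilon^2/(C'S^2D^3\Lambda)$ instead. The total error is again at most $\varepsilon$, and the bound on (8) grows by a factor of at most $DS/\varepsilon$. □

### A.3 Cancelling the background (Section 5.3)

*Proof of Proposition 6.* Let $\theta_\alpha$ be the unit vector of name $\alpha$. Give the first $L$ copies of the fact $(\alpha,y)$ key $\theta_\alpha$ and value $e_y$, and give any remaining tokens value zero.

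On question $\alpha$, average $J$ reads at each of the queries $(\tau-h\eta)\theta_\alpha$ for $h=0,\dots,m$. All these queries have norm at most $\tau$. Combine the averages with coefficients $(-1)^h\binom mh$. In the mean of the result, a key at cosine $c$ has weight

$$F(c)=e^{\tau c}(1-e^{-\eta c})^m.$$

We have $F(1)\ge e^\tau(\eta/2)^m$. For $|c|\le\gamma$,

$$|F(c)|\le e^{\tau\gamma}(2\eta\gamma)^m\le(4\gamma)^mF(1).$$

The mean is therefore within $LF(1)/4$ of $LF(1)e_y$ when the name is present with value $y$, and within the same distance of $0$ when it is absent. The noise has mean squared norm at most

$$\sigma^24^m\big(Le^{2\tau}+Ne^{2\tau\gamma}\big)/J.$$

Decode to the nearest of the three targets. An error requires noise of norm at least $LF(1)/4$, and Markov's inequality gives the stated bound. □

*Parameters for Corollary 7(b).* Let $\gamma=\sqrt{8\log(2N)/d}$, which tends to zero. By Hoeffding's inequality and a union bound, $2n$ random vectors in $\{\pm d^{-1/2}\}^d$ have all pairwise inner products within $\gamma$ with positive probability. Take

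$$m=\Big\lceil\frac{\log(4N)}{\log(1/(4\gamma))}\Big\rceil=o(\log N),\qquad J=\lceil16^mN^s\log N\rceil.$$

Since $t>0$, we have $\eta=1$ for large $N$. The number of reads is $N^{s+o(1)}$. Using $L\ge N/(2n)$, the error is at most

$$\frac{16}{\log N}+N^{2\nu-1-2t-s-2u+o(1)},$$

which tends to zero. □

### A.4 Sigmoid attention (Section 6)

**Lemma 10** (Parity from sigmoids)**.** *For $\eta>0$ there are coefficients $b_0,\dots,b_\ell$ such that*

$$\sum_{h=0}^{\ell}b_hf\big(\eta(t-h)\big)=(-1)^t\quad(t=0,\dots,\ell),\qquad\sum_hb_h^2\le16(\ell+1)^3e^{2\pi^2/\eta}.$$

*Proof.* Put $x_t=e^{\eta t}$, so that $f(\eta(t-h))=x_t/(x_t+x_h)$. The Cauchy matrix with entries $1/(x_t+x_h)$ has an inverse with entries

$$\frac{4x_hx_t\,\lambda_h\lambda_t}{x_h+x_t},\qquad\lambda_t=\prod_{r\ne t}\frac{x_t+x_r}{x_t-x_r}$$

(Schechter, 1959). Hence

$$b_h=\sum_t(-1)^t\,\frac{4x_h\lambda_h\lambda_t}{x_h+x_t}$$

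solves the system. Since $\log\coth$ is positive and decreasing,

$$\log|\lambda_t|\le2\sum_{r\ge1}\log\coth\frac{\eta r}{2}\le\frac2\eta\int_0^\infty\log\coth\frac s2\,ds=\frac{\pi^2}{2\eta}.$$

Thus $|b_h|\le4(\ell+1)e^{\pi^2/\eta}$. □

*Proof of Theorem 8.* Identify the $2n$ names with $\{0,1\}^\ell$, and put $\eta=\tau/(2\ell)$. For $z,\alpha\in\{0,1\}^\ell$ and $0\le h\le\ell$, define

$$k_z=\frac{(z,\sqrt\ell)}{\sqrt{2\ell}},\qquad q_{\alpha,h}=\eta\sqrt{2\ell}\,\big(\alpha,-h/\sqrt\ell\big).$$

Then $\|k_z\|\le1$, $\|q_{\alpha,h}\|\le\tau$ and $\langle q_{\alpha,h},k_z\rangle=\eta(\alpha\cdot z-h)$.

Use $J$ heads for each $h$, average them, and combine the averages with the coefficients of Lemma 10. Applied to entries $(k_{z_j},v_j)$, this gives an unbiased estimate of $\sum_j(-1)^{\alpha\cdot z_j}v_j$. Since $0<f<1$, its mean squared error is at most $\omega\sum_j\|v_j\|^2$, where $\omega=\sigma^2\sum_hb_h^2/J$.

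Take $J=\lceil\log N\sum_hb_h^2\rceil$, so that $\omega\le1/\log N\le1$. We have $\ell\le\log_2N$ and $4\pi^2/\log2<57$. The number of heads per layer is therefore $(\ell+1)J\le CN^{57/\tau}\log^5N$.

**First layer.** Among the first $n$ tokens, the fact $(\alpha,y)$ has key $k_\alpha$ and value $e_y$. All later tokens have value zero. Index the remaining $2n=2^\ell$ context positions by $z\in\{0,1\}^\ell$. Position $z$ uses the queries $q_{z,h}$ to compute an estimate $\hat w_z$ of

$$w_z=\sum_{\text{facts }(\alpha,y)}(-1)^{\alpha\cdot z}e_y.$$

The errors at different positions are independent, have mean zero, and have mean squared norm at most $\omega n$. Parseval's identity gives $\sum_z\|w_z\|^2=2^\ell n$.

**Second layer.** Position $z$ has key $k_z$. Its value $v_z$ is $\hat w_z$ with each coordinate clipped to $[-N^2,N^2]$ and rounded toward zero to a multiple of $1/N$. Thus $B=O(\log N)$ and $\|v_z\|\le\|\hat w_z\|$. All other tokens have value zero.

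The question $\alpha$ estimates $2^{-\ell}\sum_z(-1)^{\alpha\cdot z}v_z$. With $w_z$ in place of $v_z$, Fourier inversion makes this sum $e_y$ if $\alpha$ is present with value $y$, and $0$ if it is absent. The estimate differs from that target for three reasons.

1. First-layer noise contributes mean squared norm at most $4^{-\ell}\cdot2^\ell\omega n=\omega/2$.
2. Clipping occurs with probability at most $2^\ell\omega n/(N^2-n)^2\le\omega$. Without clipping, rounding contributes at most $\sqrt2/N<1/10$.
3. Second-layer noise contributes mean squared norm at most $4^{-\ell}\omega\cdot2^\ell n(1+\omega)\le\omega$.

Decode to the nearest of $e_0$, $e_1$ and $0$. The result is correct unless clipping occurs or one of the two noise terms has norm at least $1/5$. By Markov's inequality, this has probability at most $39\omega\le39/\log N$. □
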